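# Which Functions Are Mean Distance Functions of Random Sets?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distance average of a random closed set in $\mathbb R^m$ is a level set of its mean distance function. We ask which functions occur as mean Euclidean distance functions. All of them satisfy a first-power Carleson estimate for approximation by affine minorants. A pointwise form of this estimate, with a small constant, is sufficient for non-negative functions of small slope. For positive functions with gradient of norm less than one, we find exactly which moduli of continuity of the gradient guarantee local realisability, and which guarantee realisability on countably many pieces covering almost all of the space. The first threshold is Dini's condition. The second takes different forms for $m=1$, $m=2$ and $m\ge3$. On a grid of $N^m$ pixels, the largest slope below which every non-negative function is realisable has order $1/\log N$ for fixed $m$.

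*AMS Subject Classification:* 60D05, 26B35, 42B35.

*Keywords & Phrases:* Carleson estimate; Dini condition; distance average; distance function; hard-core process; one-sided approximation; random closed set; realisability.

## 1. Introduction

This paper studies the range of the map which sends a random closed set $X\subset\mathbb R^m$ to its mean distance function
$$\bar d(x)=\mathbf E\,\rho(x,X).$$
Baddeley and Molchanov [3] defined the distance average of $X$ by thresholding $\bar d$. They showed that $\bar d$ is itself a distance function only when $X$ is deterministic [3, Proposition 4.1]. One may then ask what kind of function $\bar d$ is. It is non-negative and 1-Lipschitz. Is every positive function of sufficiently small slope a mean distance function?

For the coverage function $\mathbf P\{x\in X\}$, which underlies the Vorob'ev mean, the corresponding question is easy: every upper semicontinuous function with values in $[0,1]$ occurs, see [8, Theorem 1.1]. The closest earlier work known to us is that of Lachièze-Rey and Molchanov [8]. They characterised realisable contact distributions $\mathbf P\{\rho(x,X)\le r\}$ by the positivity of a linear functional, and made the condition explicit for two points $x$. Positivity criteria of this kind do not indicate how smooth $\bar d$ must be. Stanberry and Jankowski [12] established Lipschitz, convexity and equivariance properties of mean signed distance functions.

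The relevant smoothness is measured by affine approximation. By Dorronsoro's theorem [5], the *squares* of the normalised mean errors of affine approximation to a Lipschitz function satisfy a Carleson estimate. David and Hook [4] applied a consequence of this theorem to distance functions. We show that for mean distance functions the estimate holds with *first* powers, even if the approximation must be from below. We also prove a converse, which rests on writing a function as a positive mixture of cones and converting the mixture into a random packing of balls.

These results lead to sharp thresholds. Consider the positive functions $f$ with $\|\nabla f\|<1$ whose gradient has modulus of continuity $O(\omega)$, with $\omega$ concave. All of them are locally mean distance functions if and only if $\int_0\omega(r)\,dr/r<\infty$. All of them coincide with mean distance functions on countably many pieces covering almost all of $\mathbb R^m$ if and only if
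$$\int_0^{1/10}\omega(r)\,\theta\Big(\log\frac1r\Big)\frac{dr}r<\infty,\qquad
\theta(t)=\begin{cases}t^{-1/2},&m=1,\\ (t^{-1}\log t)^{1/2},&m=2,\\ t^{-1/m},&m\ge3.\end{cases}\tag{1.1}$$
If (1.1) fails, one of them agrees with each mean distance function only on a null set. In particular, the question above has a negative answer, even for $C^1$ functions. The function $\theta$ is familiar as the rate of optimal matching (see [1] for the plane). Here it arises from the capacity of a small ball.

Only the Euclidean metric distance function is treated. We do not obtain a single condition that is both necessary and sufficient for an individual function to be realisable on the whole space.

Section 2 contains the definitions. The necessary condition is proved in Section 3. In Section 4 we construct random sets with a given mean distance function. Section 5 treats local realisability and digital images, and Section 6 establishes the threshold (1.1).

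## 2. Realisability and Affine Minorants

All random closed sets are almost surely non-empty. We write $\rho_F(x)$ for the distance from $x$ to $F$, and $|E|$ for the volume of $E$. Further, $B(x,r)$ is an open ball, $3B$ is the ball concentric with $B$ of three times the radius, and $A_rf(x)$ is the average of $f$ over $B(x,r)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m$. We fix a smooth even probability density $\eta$ supported in $B(0,1/2)$, and put $\eta_r=r^{-m}\eta(\cdot/r)$.

**Definition 2.1.** A function $f:\mathbb R^m\to\mathbb R$ is

- *realisable* if $f=\mathbf E\,\rho_X$ for a random closed set $X$;
- *locally realisable* if it coincides with a realisable function in a neighbourhood of each point;
- *piecewise realisable* if there are realisable $g_1,g_2,\dots$ such that the sets $\{f=g_i\}$ cover almost all of $\mathbb R^m$.

A function $g$ *touches $f$ from below* at $x$ if $g(x)=f(x)$ and $g\le f$ near $x$.

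Realisable functions form a convex set, since distributions can be mixed. This set is invariant under $g\mapsto t\,g(\cdot/t)$, $t>0$.

**Definition 2.2.** For continuous $f$, put
$$\gamma_f(x,r)=\inf\{A_r(f-\ell)(x):\ \ell\text{ affine},\ \ell\le f\text{ on }B(x,r)\},$$
$$J_f(x,R)=\int_0^R\gamma_f(x,r)\,\frac{dr}{r^2}.$$

The infimum is attained, and a minimiser is called a *best minorant*. Such one-sided errors are classical in approximation theory, see [11]. The following properties are immediate.

**(G1)** $\gamma_f$ is subadditive and positively homogeneous in $f$, and does not change when an affine function is added to $f$.

**(G2)** If $B(y,s)\subset B(x,r)$, then $\gamma_f(y,s)\le(r/s)^m\gamma_f(x,r)$.

**(G3)** $\gamma_f(x,r)\le2\sup_{B(x,r)}|f-\ell|$ for each affine $\ell$. Hence $\gamma_f(x,r)\le2r\operatorname{Lip}f$ and $\gamma_f(x,r)\le r^2\sup_{B(x,r)}\|D^2f\|$.

**(G4)** If $f\ge0$ on $B(x,r)$, then $\gamma_f(x,r)\le A_rf(x)$, with equality if $f(x)=0$.

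By **(G1)** and **(G3)**, $f\mapsto\gamma_f(x,r)$ is convex and continuous in the uniform norm. Rescaling to the unit ball shows that $\gamma_f$ is continuous in $(x,r)$.

## 3. Regularity of Mean Distance Functions

**Theorem 3.1.** *If $g$ is realisable, then for all $z\in\mathbb R^m$ and $R>0$*
$$\int_{B(z,R)}J_g(x,R)\,dx\le CR^m.\tag{3.1}$$

PROOF. By Jensen's inequality it suffices to consider $g=\rho=\rho_F$ for a deterministic set $F$. Put $\sigma_r=\min(\rho,r^2/\rho)$, with $\sigma_r=0$ on $F$. Then
$$\int_0^\infty\sigma_r(y)\,r^{-2}\,dr\le2\quad\text{for all }y.\tag{3.2}$$

If $\rho(x)\le4r$, then $\rho\le25\sigma_r$ on $B(x,r)$, and **(G4)** gives $\gamma_\rho(x,r)\le25A_r\sigma_r(x)$.

Suppose that $\rho(x)\ge3r$. On $B(x,2r)$ the functions $\|\cdot-a\|$, $a\in F$, have Hessians bounded by $3/\rho(x)$. Thus $v=q-\rho$ is convex there, where $q(y)=3\|y-x\|^2/(2\rho(x))$. Let $\ell$ be an affine function supporting $v$ at $x$. Since $v-\ell$ is convex and non-negative, for $y\in B(x,r)$ we have
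$$(v-\ell)(y)\le A_r(v-\ell)(y)\le2^m(A_{2r}v-v)(x)=:b.$$
Therefore $0\le\rho+\ell+b\le q+b$ on $B(x,r)$. Since $r^2/\rho(x)\le CA_r\sigma_r(x)$, this yields
$$\gamma_\rho(x,r)\le2^m(\rho-A_{2r}\rho)(x)+CA_r\sigma_r(x).$$

Let $\chi(t)=\min(1,(t-3)_+)$. A convex combination of the two bounds gives, for all $x$ and $r$,
$$\gamma_\rho(x,r)\le2^m\chi(\rho(x)/r)\,(\rho-A_{2r}\rho)(x)+CA_r\sigma_r(x).\tag{3.3}$$
Take $0\le\phi\le1$ equal to one on $B(z,R)$ and zero outside $B(z,2R)$, with $\operatorname{Lip}\phi\le1/R$. For $r\le R$ put $\psi=\phi\,\chi(\rho/r)$. By symmetry,
$$\int\psi\,(\rho-A_{2r}\rho)\,dx=\frac1{2|B(0,2r)|}\iint_{\|x-y\|<2r}(\psi(x)-\psi(y))(\rho(x)-\rho(y))\,dy\,dx.$$
The integrand vanishes for $x\notin B(z,4R)$. Moreover, $|\rho(x)-\rho(y)|\le2r$ and
$$|\psi(x)-\psi(y)|\le2r/R+1_{r\le\rho(x)\le6r}.$$
Hence the expression is at most $\int_{B(z,4R)}(2r^2/R+6\sigma_r)\,dx$. Multiplying (3.3) by $\phi$ and integrating, we obtain
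$$\int_{B(z,R)}\gamma_\rho(x,r)\,dx\le Cr^2R^{m-1}+C\int_{B(z,4R)}\sigma_r\,dx.$$
Now integrate with respect to $r^{-2}dr$ over $(0,R)$ and use (3.2). □

For $x\in F$, the quantity $J_{\rho_F}(x,R)$ is a form of the Marcinkiewicz integral [13, Chapter I]. The averaging in (3.1) cannot be omitted, since $J_g(0,R)=\infty$ for $g(x)=\|x\|$.

**Corollary 3.2.** *Let $f$ be Lipschitz and $g$ realisable. Then $J_f(x,1)<\infty$ at almost every point where $g$ touches $f$ from below.*

PROOF. Put $K=\{f=g\}$. At such a point $x$, for small $r$, **(G1)** and **(G4)** give
$$\gamma_f(x,r)\le\gamma_g(x,r)+A_r(f-g)(x)\le\gamma_g(x,r)+(1+\operatorname{Lip}f)\,\gamma_{\rho_K}(x,r).$$
Apply Theorem 3.1 to $g$ and $\rho_K$. □

## 4. Random Sets with a Given Mean Distance Function

### 4.1. Random packings

For $B=B(z,r)$, the distance function of the complement of $B$ is the cone $\kappa_B(x)=(r-\|x-z\|)_+$. For a $\sigma$-finite measure $\nu$ on the space of balls, put
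$$\Omega_\nu(x)=\nu\{B:\ x\in3B\}.$$
The following construction is a Matérn thinning [10], followed by an independent thinning which corrects the intensity.

**Lemma 4.1.** *If $f=\int\kappa_B\,\nu(dB)$ is finite, then there is a realisable $g\le f$ such that $g=f$ on $G=\{\Omega_\nu\le1/3\}$.*

PROOF. Let $\nu'$ be the restriction of $\nu$ to the balls that meet $G$. For such a ball $B$, let $n(B)$ be the $\nu'$-measure of the family of balls $B'$ that meet $B$ and are at least as large. Each of them satisfies $3B'\supset B$, so $n(B)\le1/3$.

Take a Poisson process of balls with intensity measure $2\nu'$. Delete each ball that meets another ball of the process with at least the same radius. Retain each remaining ball $B$ independently with probability $\frac12e^{2n(B)}\le1$. The retained balls are disjoint. A ball added to the process at $B$ escapes deletion with probability $e^{-2n(B)}$. By the Mecke formula [9, Theorem 4.1], the retained balls therefore have intensity measure $\nu'$.

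Let $X$ be the complement of their union. It is closed, non-empty, and contains the boundary of each retained ball. Thus $\rho_X$ is the sum of the retained cones, and $\mathbf E\,\rho_X=\int\kappa_B\,\nu'(dB)$ has the required properties. □

### 4.2. Mixtures of cones

Linear atomic decompositions, as in [6], have coefficients of both signs. We need a positive measure, and obtain it by subtracting cones one scale at a time.

**Lemma 4.2.** *Let $u\ge0$ be continuous and $r>0$. There is a $\sigma$-finite measure $\nu$ such that $h=\int\kappa_B\,\nu(dB)$ is smooth, $0\le h\le u$, and for every $x$*
$$\Omega_\nu(x)\le Cr^{-1}A_{3r}u(x),\tag{4.1}$$
$$|h-\ell|+r^2\|D^2h\|\le C\gamma_u(x,5r)\quad\text{on }B(x,r),\tag{4.2}$$
*where $\ell$ is a best minorant of $u$ on $B(x,5r)$.*

PROOF. Choose $c_1$ so that $\Psi=c_1r^{-m-1}\kappa_{B(0,r/2)}*\eta_r$ is a probability density. It is smooth, even and supported in $B(0,r)$, so convolution with $\Psi$ preserves affine functions. For a constant $b$ chosen below, put
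$$a(z)=\big(A_ru(z)-b\,\gamma_u(z,3r)\big)_+,\qquad h=\Psi*a.$$
This corresponds to the measure $\nu$ on balls of radius $r/2$ whose centres have density $c_1r^{-m-1}\eta_r*a$. Since $a\le A_ru$, we have (4.1).

For $z\in B(x,2r)$ we have $0\le A_ru(z)-\ell(z)\le5^m\gamma_u(x,5r)$. By **(G2)**, it follows that $|a-\ell|\le C(1+b)\gamma_u(x,5r)$ on $B(x,2r)$. As $h-\ell=\Psi*(a-\ell)$, this gives (4.2).

It remains to choose $b$ so that $h(x)\le u(x)$. Let $\ell'$ be a best minorant on $B(x,2r)$, and put $\delta=\gamma_u(x,2r)$. For $z\in B(x,r)$ we have $A_ru(z)\le\ell'(z)+2^m\delta$ and $\gamma_u(z,3r)\ge(2/3)^m\delta$. Hence
$$a\le(\ell'-b'\delta)_+\quad\text{on }B(x,r),\qquad b'=(2/3)^mb-2^m.$$
If $\ell'\ge0$ on $B(x,r)$ and $b'\ge0$, then $h(x)\le\ell'(x)\le u(x)$.

Otherwise $\ell'(y)<0$ for some $y\in B(x,r)$. Since $u\ge0$, on $B(y,r)$ we then have $u-\ell'\ge\langle\nabla\ell',y-\cdot\rangle_+$. Averaging over this ball gives $r\|\nabla\ell'\|\le C\delta$, whence $\ell'\le C_0\delta$ on $B(x,r)$. Choose $b$ so that $b'\ge C_0$. Then $a=0$ on $B(x,r)$ and $h(x)=0$. □

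**Proposition 4.3.** *Let $f\ge0$ be Lipschitz and $R>0$. Then $f=\int\kappa_B\,\nu(dB)$ for a $\sigma$-finite measure $\nu$ satisfying*
$$\Omega_\nu(x)\le C\big(R^{-1}A_Rf(x)+J_f(x,R)\big)\quad\text{for all }x.$$

PROOF. Let $r_k=q^kR/10$, where $q\le1/10$ is chosen below, and let $u_0=f$. Apply Lemma 4.2 to $u_k$ and $r_k$ to obtain $\nu_k$ and $h_k$, and put $u_{k+1}=u_k-h_k\ge0$. Fix $x$ and write
$$t_k=\gamma_{u_k}(x,5r_k)/r_k,\qquad b_k=\gamma_f(x,5r_k)/r_k,\qquad L=\operatorname{Lip}f.$$
Then $b_k\le10L$. Applying **(G2)** on the disjoint intervals $5r_k<r<10r_k$, we also get $\sum b_k\le CJ_f(x,R)$.

For $j<k$, (4.2) gives $\|D^2h_j\|\le Ct_j/r_j$ on $B(x,5r_k)$. Since $u_k=f-\sum_{j<k}h_j$, properties **(G1)** and **(G3)** yield
$$t_k\le b_k+C_1\sum_{j<k}q^{k-j}t_j,$$
with $C_1$ independent of $q$. Fix $q$ so that $C_1q/(1-q)\le1/2$. Then $t_k\le20L$ and $\sum t_k\le2\sum b_k$.

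Writing $u_{k+1}=(u_k-\ell)+(\ell-h_k)$ with $\ell$ as in (4.2), we obtain
$$A_{r_k}u_{k+1}(x)\le Cr_kt_k.\tag{4.3}$$
By (4.1), $\Omega_{\nu_{k+1}}(x)\le Ct_k$ and $\Omega_{\nu_0}(x)\le CR^{-1}A_Rf(x)$. So $\nu=\sum\nu_k$ satisfies the asserted bound. Finally,
$$|u_{k+1}(x)-A_{r_k}u_{k+1}(x)|\le Lr_k+Cr_k^2\sum_{j\le k}t_j/r_j\le CLr_k.$$
Together with (4.3) this shows that $u_k(x)\to0$, that is, $f=\sum h_k$. □

### 4.3. Realisability conditions

**Theorem 4.4.** *There is $c_0>0$, depending only on $m$, such that the following holds for each Lipschitz function $f\ge0$.*

1. *For every $R>0$ there is a realisable $g\le f$ with $g(x)=f(x)$ whenever $R^{-1}A_Rf(x)+J_f(x,R)\le c_0$.*
2. *If $\operatorname{Lip}f\le c_0$, there is a realisable $g\le f$ with $g(x)=f(x)$ whenever $J_f(x,f(x))\le c_0$. In particular, $f$ is realisable if this inequality holds everywhere.*

PROOF. The first statement follows from Proposition 4.3 and Lemma 4.1.

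For the second, let $\operatorname{Lip}f\le\varepsilon<1/10$ and put $s=f/(10\varepsilon)$. Choose a maximal disjoint family of balls $B(z_i,s_i/10)$ with $s_i=s(z_i)>0$, and put $B_i=B(z_i,s_i)$. Since $\operatorname{Lip}s\le1/10$, we have $0.6s_i\le s\le1.4s_i$ on $B(z_i,4s_i)$. The balls $B(z_i,s_i/2)$ cover $\{f>0\}$, and the balls $3B_i$ have bounded overlap. Take a smooth partition of unity $\{\phi_i\}$ on $\{f>0\}$, with $\phi_i\ge0$ supported in $B_i$ and $\|D^j\phi_i\|\le Cs_i^{-j}$ for $j=1,2$.

Apply Proposition 4.3 to $\phi_if$ with $R=s_i$. The resulting measure $\nu_i$ is positive, so it is carried by balls contained in $B_i$. Thus $\Omega_{\nu_i}$ vanishes outside $3B_i$. For $x\in3B_i$ and $r\le s_i$, the identity
$$\phi_if=\phi_i(x)f+f(x)(\phi_i-\phi_i(x))+(\phi_i-\phi_i(x))(f-f(x))$$
gives $\gamma_{\phi_if}(x,r)\le\gamma_f(x,r)+C\varepsilon r^2/s_i$. We also have $f(x)\ge\varepsilon s_i$ and $\gamma_f(x,r)\le2\varepsilon r$. Hence $\nu=\sum\nu_i$ represents $f$, and
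$$\Omega_\nu(x)\le C\big(\varepsilon\log(1/\varepsilon)+J_f(x,f(x))\big).$$
Lemma 4.1 applies when $\varepsilon=c_0$ is small. □

EXAMPLE **4.5.** Let $\varphi$ be a $C^2$ function which is bounded together with its first two derivatives. By **(G3)**, $J_\varphi(x,\infty)$ is bounded, so $1+\varepsilon\varphi$ is realisable for small $\varepsilon>0$. Thus the level sets from which the distance average is selected can be those of any such $\varphi$.

Locally, the slope need not be small.

**Lemma 4.6.** *Let $f$ be Lipschitz and differentiable at $x_0$, with $f(x_0)>0$ and $\|\nabla f(x_0)\|<1$. Put $\tau=c_0(1-\|\nabla f(x_0)\|)/6$. For all sufficiently small $R$ there is a realisable $g$ such that $g\le f$ on $B(x_0,R)$, with equality at every point $x$ of this ball where $J_f(x,R)\le\tau$.*

PROOF. Put $p=\nabla f(x_0)$, $\alpha=(1+\|p\|)/2$ and
$$\ell(y)=f(x_0)-\tau R+\langle p,y-x_0\rangle.$$
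For small $R$ we have $0\le f-\ell\le2\tau R$ on $B(x_0,2R)$, and $t=\ell(x_0)/\alpha>R$. Let $U$ be a random unit vector with mean $p/\alpha$. The half-space $\{y:\langle y-x_0,U\rangle\le-t\}$ has a mean distance function $g_0$ equal to $\ell/\alpha$ on $B(x_0,R)$.

Apply Theorem 4.4(1) to $u=(f-\ell)_+/(1-\alpha)$ to obtain $g_1\le u$. At the points in question,
$$R^{-1}A_Ru(x)+J_u(x,R)\le3\tau/(1-\alpha)=c_0.$$
So $g=\alpha g_0+(1-\alpha)g_1$ is as required. □

**Theorem 4.7.** *Let $f$ be Lipschitz, and let $W$ be a measurable set on which $f>0$ and $\|\nabla f\|<1$ almost everywhere. The following are equivalent.*

1. *There is a countable family of realisable functions such that, at almost every point of $W$, one of them touches $f$ from below.*
2. *$J_f(x,1)<\infty$ for almost all $x\in W$.*

PROOF. The first statement implies the second by Corollary 3.2. Conversely, let $W_{n,k}$ consist of the points of differentiability $x\in W$ with
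$$f(x)>0,\qquad\|\nabla f(x)\|\le1-1/n,\qquad J_f(x,1/k)\le c_0/(6n).$$
Under the second statement these sets cover almost all of $W$. By Lemma 4.6, each point of $W_{n,k}$ is the centre of an open ball $B$ such that a single realisable function touches $f$ from below throughout $B\cap W_{n,k}$. Countably many such balls cover $W_{n,k}$. □

**Corollary 4.8.** *A positive Lipschitz function $f$ with $\|\nabla f\|<1$ almost everywhere is piecewise realisable if and only if almost all of $\mathbb R^m$ is covered by countably many non-empty closed sets $K$ such that $J_{f+2\rho_K}(x,1)<\infty$ almost everywhere on $K$.*

PROOF. If a realisable $g$ equals $f$ on $K$, then $g\le f+2\rho_K$. Also, $\nabla\rho_K=0$ almost everywhere on $K$. Both implications now follow from Theorem 4.7, applied to $f+2\rho_K$ and $W=K$. □

## 5. Local Realisability and Digital Images

A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ which vanishes exactly at zero. Let $\mathcal C_\omega$ be the family of positive $C^1$ functions $f$ on $\mathbb R^m$ with $\|\nabla f\|<1$ everywhere and
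$$\sup_{x\ne y}\frac{\|\nabla f(x)-\nabla f(y)\|}{\omega(\|x-y\|)}<\infty.$$

We need a second necessary condition, which is carried by a Cantor set. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{0,2,4\}$, and put $\xi=\sum_{k\le n}\xi_k5^{-k}$. Let $\zeta_k=2$ if $\xi_k=2$, and $\zeta_k=-1$ otherwise. For a function $u$ on $[0,1]$, define
$$L_n(u)=\sum_{k=1}^n5^k\,\mathbf E[\zeta_ku(\xi)].$$
Let $I_k$ be the closed interval of length $5^{1-k}$ with left endpoint $\sum_{j<k}\xi_j5^{-j}$. It contains $\xi$.

**Lemma 5.1.** *If $g$ is realisable and $u(t)=g(t,0,\dots,0)$, then $|L_n(u)|\le85$ for all $n$.*

PROOF. By linearity we may take $g=\rho_F$. Let $T$ be the first $k\le n$ with $\min_{I_k}u\ge|I_k|$, and $T=\infty$ if there is none. The event $\{T\le k\}$ depends only on $\xi_1,\dots,\xi_{k-1}$.

For $k<T$ we have $5^ku(\xi)\le10$. Summing a geometric progression, we see that the terms with $k<T$ contribute at most $25$ in absolute value.

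Inside $I_T$ we have $u''\le1/|I_T|$ in the sense of distributions, as in the proof of Theorem 3.1. Since $|u'|\le1$, the measure $\mu=|u''|$ on the interior of $I_T$ has mass at most $4$. For $k\ge T$, the function $u$ differs on $I_k$ from its chord by at most $|I_k|\mu(I_k)$. Given $\xi_1,\dots,\xi_{k-1}$, the variable $\zeta_k$ is orthogonal to affine functions of $\xi$. So the conditional expectation of the $k$th term is at most $10\mu(I_k)$ in absolute value.

Given $T$ and $I_T$, the interval $I_k$ is uniformly distributed over $3^{k-T}$ disjoint intervals. The terms with $k\ge T$ thus contribute at most $40\sum_{i\ge0}3^{-i}=60$. □

EXAMPLE **5.2.** Let $\varphi\ge0$ be smooth, supported in $(1/5,4/5)$ and equal to one on $[2/5,3/5]$. For a bounded sequence $a_k\ge0$, put
$$\phi_a(t)=\sum_{k\ge1}a_k5^{-k}\sum_I\varphi\Big(\frac{t-\min I}{|I|}\Big),$$
where $I$ runs over the $3^{k-1}$ possible values of $I_k$. Then $\phi_a(\xi)=\sum_{k\le n}a_k5^{-k}1_{\xi_k=2}$, whence
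$$L_n(\phi_a)=\tfrac23(a_1+\dots+a_n).\tag{5.1}$$
The derivatives of the summands have disjoint supports, which lie in the gaps of the Cantor set. Hence $\operatorname{Lip}\phi_a\le C\sup a_k$.

If $a_k=\omega(5^{-k})$, each of these derivatives has modulus of continuity at most $Ca_k\min(1,5^kr)\le C\omega(r)$. By disjointness, $\phi_a'$ also has modulus at most $C\omega$.

**Theorem 5.3.** *Let $\omega$ be a modulus. Every $f\in\mathcal C_\omega$ is locally realisable if and only if $\int_0^1\omega(r)\,dr/r<\infty$.*

PROOF. If the integral converges, then **(G3)** shows that $\sup_xJ_f(x,R)\to0$ as $R\to0$, and Lemma 4.6 applies.

Otherwise $\sum a_k=\infty$ for $a_k=\omega(5^{-k})$. For small $\varepsilon>0$, the function $f(x)=1+\varepsilon\phi_a(x_1)$ belongs to $\mathcal C_\omega$. Suppose that it equals a realisable $g$ near the origin. For large $j$, the realisable function $5^jg(5^{-j}\cdot)$ then equals $5^j+\varepsilon\phi_{a'}$ on the unit segment of the first axis, where $a'_k=a_{k+j}$. For large $n$, (5.1) contradicts Lemma 5.1. □

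Now consider the grid $\Gamma_N=\{0,\dots,N-1\}^m$. Let $\lambda_N$ be the supremum of those $L$ for which every non-negative $L$-Lipschitz function on $\Gamma_N$ equals $\mathbf E\,\rho_X$ on $\Gamma_N$ for some random subset $X$ of $\mathbb Z^m$.

**Theorem 5.4.** *For all $N\ge2$,*
$$\frac c{\log N}\le\lambda_N\le\frac C{\log N}.$$
*The same bounds hold if arbitrary random closed subsets of $\mathbb R^m$ are allowed.*

PROOF. Since $\lambda_N\le1$, for the upper bound we may assume that $n=\lfloor\log_5N\rfloor\ge1$. Take $a_k\equiv1$ and $f(j)=\varepsilon5^n\phi_a(5^{-n}j_1)$, so that $\operatorname{Lip}f\le C\varepsilon$. All values of $5^n\xi$ lie in $\{0,\dots,N-1\}$. If $f$ agrees on $\Gamma_N$ with a realisable function, then rescaling, (5.1) and Lemma 5.1 give $2\varepsilon n/3\le85$.

For the lower bound, let $f\ge0$ be $L$-Lipschitz on $\Gamma_N$. Extend it to $\mathbb Z^m$ by taking its value at the nearest point of $\Gamma_N$. Then extend it to $\mathbb R^m$ as $\sum_jf(j)\psi(x-j)$, where $\psi\ge0$ is smooth, supported in $(-1,1)^m$, and has integer translates summing to one.

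The extension is bounded. Its first two derivatives are bounded by $CL$, and its oscillation by $CLN$. Hence $\gamma_f(x,r)\le CL\min(r^2,r,N)$ and $J_f(x,\infty)\le CL\log N$. Put $b=1+2\sqrt m$. If $L\le c/\log N$, then Theorem 4.4(1) with large $R$ gives $bf=\mathbf E\,\rho_X$ for a random closed set $X$.

It remains to pass to the lattice. Put $X'=\{j\in\mathbb Z^m:\rho_X(j)\le\sqrt m\}$. Then
$$\rho_X-\sqrt m\le\rho_{X'}\le\rho_X\quad\text{on }\mathbb Z^m.$$
To see the second inequality at $j\notin X'$, move a nearest point of $X$ by $\sqrt m/2$ towards $j$ and round it to the lattice. Thus $e(j)=bf(j)-\mathbf E\,\rho_{X'}(j)$ lies in $[0,\sqrt m]$.

Choose one of the two chessboard colours of $\mathbb Z^m$ at random, and delete each point $j$ of that colour with probability $e(j)/\sqrt m$. The remaining set $Y$ has $\mathbf E\,\rho_Y(j)=e(j)/(2\sqrt m)$. The random set equal to $X'$ with probability $1/b$, and to $Y$ otherwise, has mean distance function $f$ on $\mathbb Z^m$. □

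## 6. Piecewise Realisability

**Theorem 6.1.** *Let $\omega$ be a modulus. If (1.1) holds, then every $f\in\mathcal C_\omega$ is piecewise realisable. If (1.1) fails, then there is $f\in\mathcal C_\omega$ such that $|\{f=g\}|=0$ for every realisable $g$.*

By the substitution $t=\log(1/r)$ and Cauchy condensation, (1.1) is equivalent, for any fixed $b>0$, to
$$\sum_{M=2,4,8,\dots}\omega(2^{-bM})\,M\theta(M)<\infty.\tag{6.1}$$

### 6.1. The convergent case

PROOF OF THE FIRST STATEMENT. By Theorem 4.7 it suffices to show that $\int_QJ_f(x,1)\,dx<\infty$ for each unit cube $Q$. For this estimate we may multiply $f$ by a smooth cut-off, so assume that $f$ has compact support. Its gradient still has modulus $O(\omega)$, since $\omega$ is concave. In this proof, constants may depend on $f$ and $\omega$.

Write $f=\eta_{1/2}*f+\sum_{j\ge2}f_j$, where $f_j=(\eta_{2^{-j}}-\eta_{2^{1-j}})*f$. The first term is smooth and the series converges uniformly. So it suffices to bound $\sum_j\int_QJ_{f_j}(x,1)\,dx$. Put
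$$G_j=2^j|f_j|+2^{-j}\|D^2f_j\|,\qquad H_j(x)=\sup_{B(x,2^{-j})}G_j.$$
The kernels annihilate affine functions, whence $H_j\le C\omega(2^{-j})$. The Sobolev inequality on balls of radius $2^{-j}$ and Plancherel's theorem give
$$\|H_j\|_2^2\le C\sum_{s=0}^{m+2}4^{j(1-s)}\|D^sf_j\|_2^2\le C\int\|\widehat{\nabla f}(y)\|^2\min\Big(\frac{\|y\|}{2^j},\frac{2^j}{\|y\|}\Big)^2dy.$$
The sum of the last factors over $j\ge M$ is at most $C\min(1,4^{-M}\|y\|^2)$. This is comparable to the average of $|e^{i\langle y,h\rangle}-1|^2$ over $\|h\|<2^{-M}$. For such $h$ we have $\|\nabla f(\cdot+h)-\nabla f\|_2\le C\omega(2^{-M})$. Therefore, with $w_M=C\omega(2^{-M})$,
$$\sup_{j\ge M}\|H_j\|_\infty\le w_M,\qquad\sum_{j\ge M}\|H_j\|_2^2\le w_M^2.\tag{6.2}$$

By **(G3)**,
$$J_{f_j}(x,1)\le C\sum_{i\ge0}2^{-i}\sup_{B(x,2^{i-j})}G_j.$$
The $i$th supremum exceeds $t$ on the $2^{i-j}$-neighbourhood of $\{G_j>t\}$. Considering a maximal $2^{-j}$-separated subset of $\{G_j>t\}$, we see that this neighbourhood has volume at most $C2^{im}|\{H_j>t\}|$. Put $\Lambda_j(t)=\min(1,|\{H_j>t\}|)$ and $p=\max(m,3/2)$. Then
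$$\int_QJ_{f_j}(x,1)\,dx\le C\int_0^\infty\sum_{i\ge0}2^{-i}\min(1,2^{ip}\Lambda_j(t))\,dt\le C\int_0^\infty\Lambda_j(t)^{1/p}\,dt.$$

Consider a block $M\le j<2M$, and let $\Lambda(t)$ be the mean of $\Lambda_j(w_Mt)$ over this block. By (6.2), $\Lambda$ vanishes for $t>1$ and $\int_0^1t\Lambda(t)\,dt\le1/M$. By concavity, the block contributes at most $CMw_M\int_0^1\Lambda^{1/p}dt$. Since $\Lambda\le1$, Hölder's inequality gives
$$\int_0^1\Lambda^{1/p}dt\le M^{-1/2}+M^{-1/p}\Big(\int_{M^{-1/2}}^1t^{-1/(p-1)}dt\Big)^{1-1/p}\le C\theta(M).$$
Summing over $M=2,4,8,\dots$ and using (6.1) completes the proof. □

### 6.2. The divergent case

We superpose sparse pits at $M$ consecutive scales. Sparse bumps at many scales also underlie the example of Fang and Jones, described in [2], which shows that Dorronsoro's estimate can fail for errors measured in the uniform norm. Here the lower bound must also survive an arbitrary modification of the function on a small set. Write $Q=[0,1]^m$ and $Q^*=[-1,2]^m$.

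**Lemma 6.2.** *There are $\delta\in(0,1)$ and $M_0$, depending only on $m$, with the following property. For each integer $M\ge M_0$ there is a smooth $\mathbb Z^m$-periodic function $\Phi_M$ with*
$$\Phi_M(0)=0,\qquad\operatorname{Lip}\Phi_M\le1,\qquad\|D^2\Phi_M\|\le C4^M,$$
*such that, if $g$ is continuous, $\ell$ is affine, and $|g-\Phi_M-\ell|\le4^{-M}$ on $Q^*$ outside a set of volume at most $\delta$, then*
$$\int_{Q^*}\int_{\sqrt m\,2^{-M}}^{\sqrt m}\gamma_g(x,r)\,\frac{dr}{r^2}\,dx\ge cM\theta(M).\tag{6.3}$$

PROOF. *The pits.* Put $\theta=\theta(M)$ and $s=M^{-1/m}/8$. Let $v$ be the continuous periodic function which, on $[-1/2,1/2]^m$, equals $-\theta$ on $B(0,s)$, vanishes outside $B(0,1/4)$, and is harmonic in between. Its Dirichlet integral over a period is at most $C\theta^2$, $C\theta^2/\log M$ or $C\theta^2s^{m-2}$ for $m=1$, $m=2$ or $m\ge3$ respectively. In all cases
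$$\int_Q\|\nabla v\|^2dx\le C/M\le C'\theta^2.\tag{6.4}$$

Let $U=(U_1,\dots,U_M)$ consist of independent uniform points of $Q$. Put
$$v_k(x)=2^{-k}v(2^kx+U_k),\qquad V=\sum_{k=1}^Mv_k,$$
$$S_k=\{x\in Q:\ 2^kx+U_k\in B(0,s)+\mathbb Z^m\},\qquad P=\frac1M\sum_{k=1}^M\frac{1_{S_k}}{|S_k|}.$$
Note that $|S_k|=c/M$. For fixed $x$ the terms of each sum are independent, and $\mathbf E\,\nabla v_k(x)=0$. Therefore
$$\mathbf E\int_Q(\|\nabla V\|^2+P^2)\,dx\le C.\tag{6.5}$$

*A random second difference.* Given $U$, choose $k$ uniformly in $\{1,\dots,M\}$. Then choose, independently, $y$ uniformly in $S_k$ and $h$ uniformly in $2^{-k}[-1/2,1/2]^m$. For a function $u$, write
$$\Delta u=2^k\big(u(y+h)+u(y-h)-2u(y)\big).$$
Given $U$ and $k$, each of the points $y\pm h$ lies in $Q^*$. It is uniform modulo $\mathbb Z^m$, since $S_k$ is periodic with period $2^{-k}$ on the torus. In particular, it has density at most one. With probability at least $1/2$ we have $v_k(y+h)=0$, and then $\Delta v_k\ge\theta$.

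Given $(k,U_k,y,h)$, the variables $\Delta v_j$, $j\ne k$, are independent and centred. By Parseval's identity and (6.4), the variance of their sum is at most
$$C\sum_{n\in\mathbb Z^m}|\hat v(n)|^2\sum_j4^{k-j}\min(1,2^{j-k}\|n\|)^4\le C\sum_n\|n\|^2|\hat v(n)|^2\le C\theta^2.$$
Cantelli's inequality now yields $\mathbf P\{\Delta V\ge\theta/2\}\ge4\beta$, where $\beta>0$ depends only on $m$. So, with probability at least $2\beta$, the conditional probability of this event given $U$ is at least $2\beta$. By (6.5) and Markov's inequality, we can fix $U$ such that
$$\mathbf P\{\Delta V\ge\theta/2\}\ge2\beta,\qquad\int_Q(\|\nabla V\|^2+P^2)\,dx\le C.$$
From now on only $k,y,h$ are random, and $y$ has density $P$. By the Cauchy–Schwarz inequality, the probability that one of $y,y\pm h$ falls in a given set of volume $2\delta$ is at most $C\sqrt\delta$. Fix $\delta$ so that this is at most $\beta$.

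*Truncation.* Let $V^*$ be the Hardy–Littlewood maximal function of $\|\nabla V\|$. Outside a null set,
$$|V(x)-V(x')|\le C\|x-x'\|\,(V^*(x)+V^*(x')),$$
see [7]. The $L^2$ maximal inequality on the torus gives $\int_Q(V^*)^2dx\le C$. Take McShane's extension of $V$ from a sufficiently large sublevel set of $V^*$. It is a periodic function $\tilde V$ which equals $V$ on $Q^*$ outside a set of volume at most $\delta$, and $\operatorname{Lip}\tilde V\le L$ with $L$ depending only on $m$. Define $\Phi_M$ as $L^{-1}\eta_{4^{-M}}*\tilde V$ minus its value at the origin. It has the stated derivative bounds.

Let $g$ be as in the statement. Outside a subset of $Q^*$ of volume at most $2\delta$, the function $g-V/L$ is within $2\cdot4^{-M}$ of an affine function. For large $M$ it follows that, with probability at least $\beta$,
$$\Delta g\ge\frac\theta{2L}-8\cdot2^{-M}\ge\frac\theta{4L}.$$
Hence $\mathbf E(\Delta g)_+\ge c\theta$.

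*Comparison with minorants.* Let $h'$ be a conditionally independent copy of $h$ given $(k,y)$, and put $x=y+h'$. For $\sqrt m\,2^{-k}<r<\sqrt m\,2^{1-k}$, the ball $B(x,r)$ contains $y$ and $y\pm h$. If $\ell'$ is a best minorant of $g$ on this ball, then
$$(\Delta g)_+\le2^k\big((g-\ell')(y+h)+(g-\ell')(y-h)\big).$$
The mean of the right-hand side over $h$ is at most $C2^k\gamma_g(x,r)$. Average over $r$, then over $x$, which has density at most one given $k$, and finally over $k$. We find that $\mathbf E(\Delta g)_+$ is at most $C/M$ times the left-hand side of (6.3). □

PROOF OF THE SECOND STATEMENT OF THEOREM 6.1. Multiplying $\omega$ by a constant, assume that $\omega(1)\le1/2$. Let $M\ge M_0$ run over the powers of two, and put
$$\varepsilon_M=\omega(2^{-12M})-\omega(2^{-24M}),\qquad s_M=2^{-10M}.$$
Then $\omega(2^{-12M})=\sum_{M'\ge M}\varepsilon_{M'}$. Since $M\theta(M)$ grows geometrically along the powers of two, the failure of (6.1) gives
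$$\sum_M\varepsilon_MM\theta(M)=\infty.\tag{6.6}$$
Discard those $M$ for which $\varepsilon_M<2^{-M}$. This does not affect (6.6). Summing over the remaining $M$, define
$$f(x)=\sqrt m+\sum_M\varepsilon_Ms_M\Phi_M(x/s_M).$$

Since $\sum\varepsilon_M\le1/2$, the function $f$ is positive and $C^1$, with $\|\nabla f\|\le1/2$. The modulus of continuity of $\nabla f$ at $r$ is at most
$$C\sum_M\varepsilon_M\min(1,2^{12M}r).$$
The terms with $2^{-12M}\le r$ add up to at most $\omega(r)$. The other terms grow geometrically, because $2^{11M}\le\varepsilon_M2^{12M}\le2^{12M}$. The last of them is at most $\omega(r)$ by concavity. Thus $f\in\mathcal C_\omega$.

Consider a cube $z+s_MQ^*$ with $z\in s_M\mathbb Z^m$. The summands of $f$ with indices larger than $M$ total at most $C2^{-20M}$ in absolute value. The sum of those with smaller indices has Hessian bounded by $C2^{6M}$, so on this cube it is within $C2^{-14M}$ of an affine function. Since $\varepsilon_Ms_M\ge2^{-11M}$, for large $M$ there is an affine $\ell$ such that
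$$\Big|\frac{f(z+s_Mx)}{\varepsilon_Ms_M}-\Phi_M(x)-\ell(x)\Big|\le C2^{-3M}\le4^{-M},\qquad x\in Q^*.\tag{6.7}$$

Suppose that $f$ equals a realisable $g$ on a bounded set $K$ of positive volume. Call the cube $z+s_MQ$ *good* if $|(z+s_MQ^*)\setminus K|\le\delta s_M^m$. Each density point of $K$ lies in a good cube for all large $M$. Hence the good cubes have total volume at least $|K|/2$ for all large $M$.

For a good cube, (6.7) allows us to apply Lemma 6.2 to $g(z+s_M\,\cdot)/(\varepsilon_Ms_M)$. After rescaling, this gives
$$\int_{z+s_MQ^*}\int_{\sqrt m\,2^{-11M}}^{\sqrt m\,2^{-10M}}\gamma_g(x,r)\,\frac{dr}{r^2}\,dx\ge c\,s_M^m\,\varepsilon_MM\theta(M).$$
For each $M$ the enlarged good cubes have bounded overlap, and all of them lie in one fixed ball $B$. The ranges of $r$ for different $M$ are disjoint. Summing over the good cubes and then over $M$, we obtain from (6.6) that $\int_BJ_g(x,1)\,dx=\infty$. This contradicts Theorem 3.1. □

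EXAMPLE **6.3.** Let $\omega(r)=(\log(1/r))^{-\alpha}$ near zero, with $\alpha>0$. All functions in $\mathcal C_\omega$ are locally realisable exactly when $\alpha>1$. They are all piecewise realisable exactly when
$$\alpha>\max\Big(\frac12,\,1-\frac1m\Big).$$
The line and the plane are distinguished by $\omega(r)=(\log(1/r))^{-1/2}(\log\log(1/r))^{-\beta}$. For this modulus, (1.1) reads $\beta>1$ on the line and $\beta>3/2$ in the plane.
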